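# The Price of Simulating Roommate by Marriage

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iwama and Miyazaki simulate a solvable roommate instance $I$ by a marriage instance $J$ and a map from the stable matchings of $J$ onto those of $I$. Their construction, serialization, grows exponentially with the number $k$ of "prohibited pairs" of rotations. We ask how large $J$ has to be, depending on what is required of the map, and give two answers. The first is positive: if each roommate may look at the partners of two agents of $J$ and nothing else is required, two copies of $I$ suffice for every $k$. The second is that exponential growth is unavoidable in the worst case if the map must preserve costs, or must be local and preserve counts. For cost-preserving maps, size $2^kn^{O(1)}$ suffices for $n$ persons, and some instances with $O(k^2)$ persons need size $2^k$. For one-to-one maps in which each roommate looks at $d$ fixed agents, some instances with $k=O(n)$ need size $2^{\Omega(n/d^4)}$. The lower bounds use no complexity assumption and allow unlimited time for constructing $J$.

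## 1 Introduction

Of the two problems posed by Gale and Shapley [9], marriage and roommates, the second has remained the less well behaved, even after Irving [14] solved it in linear time. Gusfield and Irving [12] asked whether it can be reduced to the first so that the stable matchings correspond one-to-one. Iwama and Miyazaki [16] took up this question, starting from an idea of Dean and Munshi [7]. They form a marriage instance $\widehat I$ from two copies of a roommate instance $I$ and cut its rotation POSET in half. The half represents $I$, except that some *prohibited pairs* of rotations must not be eliminated together. They dispose of a single such pair by *serialization*, which places two subPOSETs one after the other. They note that $k$ pairs would call for exponentially many subPOSETs, and propose $k$ as a measure of how much harder roommates is than marriage.

Is this growth a weakness of serialization, or must every marriage instance that simulates $I$ be so large? The answer depends on the *decoder*, the map that turns a marriage matching into a roommate matching, and this dependence seems not to have been studied. We consider three properties of a decoder. It may be *local*, so that each roommate finds a partner by looking at a few fixed agents. It may *preserve costs*, so that optimization algorithms for marriage can be used. It may be *balanced*, for example one-to-one, so that counting and sampling carry over.

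Our first objective is to give upper bounds. With a decoder that looks at two agents, $\widehat I$ itself simulates $I$, whatever $k$ is (Theorem 1). A modified serialization of size $2^kn^{O(1)}$ has all three properties: it is one-to-one, preserves costs, and looks at a single agent (Theorem 3).

Our second and main objective is to show that serialization cannot be substantially improved in the worst case. For cost-preserving decoders the factor $2^k$ is necessary. In fact, we determine the worst-case size up to a polynomial factor for every graph of prohibited pairs (Theorem 6). In terms of $n$, the worst-case size is $2^{\Theta(n)}$ (Theorem 9). For balanced decoders that look at $d$ agents, we prove a lower bound of $2^{\Omega(n/d^4)}$ on instances with $O(n)$ prohibited pairs (Theorem 12). Thus the question of Gusfield and Irving has an unconditionally negative answer for correspondences in which each roommate's partner depends on $o((n/\log n)^{1/4})$ fixed agents.

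Earlier work separates the two problems computationally. For roommates, finding an optimal stable matching [8] and approximate counting [3] are NP-hard. Cheng and Rosenbaum [5] recently covered the stable roommate matchings by distributive lattices, exponentially many in a parameter closely related to $k$. Our Theorem 3 is in the same spirit.

The closest unconditional results concern linear programs. By [22], a cost-preserving simulation yields an extended formulation of proportional size. Superpolynomial bounds for such simulations can therefore be derived from the bounds $1.5^k$ for the correlation polytope [17] and $2^{\Omega(n/\log n)}$ for independent set polytopes [11]. Ours are tight, and our method also works on instances that do have small linear programs (Corollary 7). Extended formulations do not apply to decoders that look at two or more agents, as Theorem 1 shows. Theorem 12 is closer to the result of Lovett and Viola [20] that shallow circuits cannot sample good codes. Their input consists of independent bits, whereas ours is a random stable matching of an arbitrary marriage instance.

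Sec. 2 contains the definitions and the known facts that we use. The two simulations are given in Sec. 3. Cost-preserving decoders are treated in Sec. 4 and balanced ones in Sec. 5.

## 2 Preliminaries

### 2.1 Problem Definitions

A *roommate instance* $I$ has an even number $n$ of *persons*, each of whom strictly ranks all the others. A *marriage instance* $J$ has men and women, called *agents*, each of whom strictly ranks some agents of the other sex. Acceptability is mutual, and the *size* of $J$ is its number of acceptable pairs. A matching is *stable* if no two acceptable participants prefer each other to their situation in it. All roommate instances in this paper are assumed to have a stable matching.

A *simulation* of $I$ is a marriage instance $J$ together with a *decoder* $\varphi$, a map from the stable matchings of $J$ onto those of $I$. Its size is that of $J$. We call it

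- *$d$-local* if, for each person $p$, there are $d$ fixed agents whose partners in $N$ determine the partner of $p$ in $\varphi(N)$;
- *cost-preserving* if, for all real costs on the pairs of $I$, there are real costs on the pairs of $J$ such that the total costs of $N$ and $\varphi(N)$ differ by a constant independent of $N$;
- *$K$-balanced* if no stable matching of $I$ has more than $K$ times as many preimages as another.

A one-to-one simulation is 1-balanced. A 1-local simulation is cost-preserving: charge half the cost of $p$'s pair to the pair containing the agent that $p$ looks at. (An unmatched agent is always unmatched and contributes a constant.)

### 2.2 Structure of Stable Matchings

We use the following facts about a marriage instance with $r$ rotations; see [12]. We write $R\prec R'$ if $R$ precedes $R'$. A set of rotations is *closed* if it contains all predecessors of its members.

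**(F1)** Stable matchings correspond one-to-one to closed subsets of the rotation POSET, and we identify the two. Every sequence of eliminations from the man-optimal to the woman-optimal matching uses each rotation once.

**(F2)** The rotations containing an agent $a$ form a chain $C_a$. The partner of $a$ in $S$ is determined by $|S\cap C_a|$. As this number grows, a man's partner gets worse and a woman's gets better.

**(F3)** A rotation contains at least two pairs, and no pair is in two rotations. So the size is at least $2r$, which is at least $r+1$ if there are two or more stable matchings.

**(F4)** If a man and a woman both prefer their partners in some stable matching to each other, then they are not matched in any stable matching.

By (F2), an agent's two partners in $S\cap T$ and $S\cup T$ are the same as the two in $S$ and $T$. Now let $\varphi$ be cost-preserving, and let $f(S)\in\{0,1\}$ indicate whether a given pair of persons belongs to $\varphi(S)$. Giving that pair cost 1 and all others cost 0, we obtain

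$$f(S\cap T)+f(S\cup T)=f(S)+f(T).\tag{1}$$

We next recall the objects of [16]. The instance $\widehat I$ has a man $m_p$ and a woman $w_p$ for each person $p$, each with a copy of $p$'s list. A matching is *same-position* (SP) if $m_p$ and $w_p$ are matched to copies of the same person, for all $p$. The SP stable matchings correspond to the stable matchings of $I$. Exchanging the sexes sends each rotation $R$ to a *dual* $\overline R$ and reverses precedence.

Let $P$ be the rotation POSET of $\widehat I$. The *irreducible* POSET $P'$ is obtained by removing $R$ and $\overline R$ whenever $R\prec\overline R$. (This includes the case that $R$ precedes both members of a dual pair.) Algorithm *HalfCut* repeatedly selects a remaining rotation of $P'$ with no remaining predecessor, moves it and its successors to a set $P''$, and discards their duals. Rotations $R,R'\in P''$ form a *prohibited pair* if $\overline{R'}\prec R$. The following combines Lemmas 1, 2 and 7, Corollary 5 and Theorem 9 of [16].

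**(F5)** The stable matchings of $I$ correspond one-to-one to the closed subsets $S$ of $P''$ that contain no prohibited pair. In the corresponding SP matching, $R\in P''$ is eliminated iff $R\in S$, and $\overline R$ is eliminated iff $R\notin S$. The status of the rotations outside $P'$ does not depend on $S$.

We regard the prohibited pairs as the edges of a graph $H$ without isolated vertices, and write $\nu(H)$ for its number of maximal independent sets.

## 3 Two Simulations

### 3.1 Without Serialization

A stable matching of $\widehat I$ offers each person two candidates, one through $m_p$ and one through $w_p$. We resolve the disagreement by rounding toward a known solution. The same rounding is used for integer programs with two variables per inequality [13].

**Theorem 1.** *For every solvable $I$, the instance $\widehat I$ has a decoder that makes it a 2-local simulation of $I$. Both can be constructed in $O(n^2)$ time.*

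*Proof.* Find one stable matching of $I$ [14], and let $N^*$ be the corresponding SP matching. Given a stable matching $N$ of $\widehat I$, let $\overline N$ be the stable matching obtained by exchanging the sexes. The rotations eliminated in at least two of $N,\overline N,N^*$ form a closed subset. By (F2), its matching gives each agent the middle one of his or her three partners.

For both $m_p$ and $w_p$, these partners are copies of the same three persons, namely those of $N(m_p)$, $N(w_p)$ and $N^*(m_p)$. So the matching is SP, and we let $\varphi(N)$ be its roommate matching. The partner of $p$ depends only on $N(m_p)$ and $N(w_p)$. If $N$ is SP, then $N=\overline N$ and the result is $N$ itself. Hence $\varphi$ is onto. □

### 3.2 One-to-One Serialization

We need a version of the construction of Irving and Leather [15] in which prescribed chains are followed by single men.

**Lemma 2.** *Let $Q$ be a POSET with a family of chains such that every element and every covering relation lies in one of them. There is a marriage instance, of size linear in the total length of the chains, whose rotation POSET is $Q$ and in which each given chain is $C_a$ for some man $a$.*

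*Proof.* Give each chain a man and an initial wife. Process the elements $x$ of $Q$ in a linear extension. Let $a_1,\dots,a_s$ be the men whose chains contain $x$, with current wives $w_1,\dots,w_s$. Create new couples $(b_i,v_i)$ for $1\le i\le s$, regarded as married from the start. In the cyclic list
$$(a_1,w_1),(b_1,v_1),\dots,(a_s,w_s),(b_s,v_s),$$
let each man take the woman of the next pair. No pair is ever formed twice. Finally, let each man list his wives in chronological order, and each woman list her husbands in reverse chronological order.

Every matching in this process is stable, since a man prefers only former wives, and they prefer their current husbands. The first matching is man-optimal and the last is woman-optimal. Each step moves a cycle of men to the next women on their lists, who prefer them, so it eliminates a rotation. By (F1) there are no other rotations, and by (F2) all relations of $Q$ hold among them.

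Conversely, the steps involving any one agent form a chain of $Q$. Indeed, a man $b_i$ takes part in one step, and a woman in at most two, consecutive on a given chain. So every linear extension of $Q$ is a valid elimination order, and there are no further relations. □

The serialization of [16] represents some matchings twice. We avoid this by branching into disjoint cases.

**Algorithm** *Serialize*

Input: $P''$ and its prohibited pairs $\{R_1,R_1'\},\dots,\{R_k,R_k'\}$

1. For each $A\subseteq\{1,\dots,k\}$, consider the closed subsets $S$ of $P''$ with $R_i\in S$ and $R_i'\notin S$ for $i\in A$, and with $R_i\notin S$ for $i\notin A$. If there are any, let $S_A$ and $T_A$ be the least and the greatest, and call the subPOSET $T_A\setminus S_A$ a *piece*.

2. Form $Q$ by placing disjoint copies of the pieces in series, with a new element, a *separator*, between consecutive pieces.

3. For each person $p$, let $K_p$ consist of all separators and all copies of rotations $R$ such that $R$ or $\overline R$ contains $m_p$.

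4. Apply Lemma 2 to $Q$, using as chains the sets $K_p$, the covering relations and the single elements.

**Theorem 3.** *Suppose that a run of* HalfCut *on $I$ produces $k$ prohibited pairs, forming the graph $H$. Then $I$ has a one-to-one 1-local simulation of size $2^kn^{O(1)}$. It also has a 1-local simulation, not necessarily one-to-one, of size $\nu(H)n^{O(1)}$.*

*Proof.* The families in Step 1 partition the closed subsets that contain no prohibited pair. The family of $A$ consists of the sets $S_A\cup S'$ with $S'$ closed in its piece. A closed subset of $Q$ specifies one piece, through its number of separators, and a closed subset of that piece. With (F5), this gives a one-to-one decoder.

We show that $K_p$ is a chain. Suppose that $R,R'\in K_p$ are incomparable. They lie in one piece, and all four patterns of membership occur among its closed subsets. By (F5), all four patterns then occur for two rotations of $\widehat I$ that contain $m_p$, contradicting (F2).

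The partner of the man for $K_p$ tells us the piece and which rotations containing $m_p$ are eliminated. It therefore determines the partner of $p$. The size bound holds since each piece has $O(n^2)$ elements.

For the second statement, use in Step 1, for each maximal independent set $X$ of $H$, the closed subsets that avoid $V(H)\setminus X$. The union of these families is again the collection in (F5), and the rest of the proof is unchanged. □

Two simpler simulations are worth noting. The number $s$ of stable matchings of $I$ is $2^{O(n)}$ [19]. A chain of $s-1$ rotations therefore gives a one-to-one 1-local simulation of size $2^{O(n)}$.

On the other hand, some POSET with $O(\log s)$ elements has exactly $s$ closed subsets. (Adding an isolated element doubles their number, and adding an element after all the others increases it by one.) So a one-to-one simulation of polynomial size always exists if the decoder may be an arbitrary table. A lower bound on size must restrict the decoder in some way.

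## 4 Preserving Costs

### 4.1 Switches

Our hard instances are made of *switches*, each of which is on or off. Two distinct switches may be *linked* in one of two ways. If $v$ *requires* $u$, then $v$ may be on only when $u$ is on. If $u$ and $v$ *exclude* each other, they may not both be on. The requirements must be acyclic. A *state* is a set of switches that may be on while all the others are off.

More general realizations of such systems are known [8, 4], but we need to know the POSET of $\widehat I$. A switch $v$ consists of the four persons in Figure 1. It is off if $\{v_1,v_2\},\{v_3,v_4\}$ are matched, and on if $\{v_2,v_3\},\{v_4,v_1\}$ are matched. If $v$ requires $u$, then $v_1$ and $u_2$ are extra entries in each other's lists. If $u$ and $v$ exclude each other, so are $u_1$ and $v_1$. The persons not shown are appended in any order.

| | first | | last shown |
|---|---|---|---|
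| $v_1$: | $v_2$ | extra entries | $v_4$ |
| $v_2$: | $v_3$ | extra entries | $v_1$ |
| $v_3$: | $v_4$ | | $v_2$ |
| $v_4$: | $v_1$ | | $v_3$ |

Figure 1: The lists of a switch $v$

**Lemma 4.** *The stable matchings of this instance $I$ correspond to the states. The POSET of $\widehat I$ consists of a dual pair $R_v,\overline{R_v}$ for each switch. Its order is generated by $R_u\prec R_v$ and $\overline{R_v}\prec\overline{R_u}$ when $v$ requires $u$, and by $\overline{R_u}\prec R_v$ and $\overline{R_v}\prec R_u$ when $u$ and $v$ exclude each other.*

*Proof.* In $\widehat I$, each agent is the first choice of the last agent shown on his or her list. So the appended entries are never used in a stable matching and can be ignored.

Each switch gives two blocks of agents. Block $R_v$ has men $v_1,v_3$ and women $v_2,v_4$, and block $\overline{R_v}$ has men $v_2,v_4$ and women $v_1,v_3$. A block has two perfect matchings. In one, its men have their first choices. In the other, called *flipped*, its women do.

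In a matching made of such blocks, only an extra pair can be blocking. It is blocking iff the man's block is flipped and the woman's is not. Thus the matching is stable iff the flipped blocks are closed under the relations in the lemma.

These relations are acyclic, so we can flip the blocks one at a time in a linear extension. For each extra pair, there is then a moment when the woman's block is flipped and the man's is not. Both have their first choices at that moment, so by (F4) the pair is in no stable matching. Hence we have found all stable matchings of $\widehat I$, and the flips are the rotations.

Such a matching is SP iff exactly one block of each switch is flipped, and $v$ is on iff this block is $R_v$. Closedness then says precisely that the links are respected. □

### 4.2 Tying Prohibited Pairs Together

Consider $k$ disjoint pairs of switches, the two in each pair excluding each other. Each pair has three states and can be simulated by a chain of two rotations, so $2k$ rotations suffice in all. To make serialization necessary, we must tie the pairs together without creating new prohibited pairs. The next lemma tells us what to aim for.

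Call two distinct states *adjacent* if their symmetric difference is connected by links. This is Chvátal's criterion for adjacency on a polytope [6]. Cliques of adjacent vertices were used for lower bounds in a different model by Bondarenko [2].

**Lemma 5.** *If a switch instance has a cost-preserving simulation with $r$ rotations, then its states can be colored with $r+1$ colors so that adjacent states have different colors.*

*Proof.* Color a state by the least cardinality of a closed subset decoded to it. Suppose that adjacent states $X,X'$ have the same color, attained by $S$ and $T$. Let $Y$ and $Y'$ be the states decoded from $S\cap T$ and $S\cup T$. By (1), $Y$ and $Y'$ agree with $X$ outside $X\triangle X'$ and are complementary on it.

A link forbids one of the four on/off patterns of its ends, so it allows only one complementary pair of patterns. Hence, for each link inside $X\triangle X'$, the state $Y$ agrees on both ends with $X$ or on both ends with $X'$. By connectivity, $Y$ is $X$ or $X'$. But $S\ne T$, so $|S\cap T|<|S|=|T|$, contradicting the choice of the color. □

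**Theorem 6.** *Let $H$ be a graph with $h\geq2$ vertices, none isolated. There is an instance with $2h(h+1)$ persons such that some run of* HalfCut *produces exactly the prohibited pairs $H$, and every cost-preserving simulation has size at least $\nu(H)$. In particular, for every $k\ge1$, some instance with $4k(2k+1)$ persons and $k$ prohibited pairs needs size $2^k$.*

*Proof.* Take a switch for each vertex of $H$, with exclusions along the edges. For every two-element set $e$ of vertices, whether an edge or not, add a switch $e$ that both of its vertices require.

By Lemma 4, the relations are $R_e\prec R_v$ and $\overline{R_v}\prec\overline{R_e}$ for $v\in e$, and $\overline{R_u}\prec R_v$ for edges $uv$. No rotation has both a predecessor and a successor, so transitivity adds nothing, and $P'=P$. *HalfCut* may select the rotations $R_e$ one after another. It then outputs all $R_e$ and all $R_v$, and the prohibited pairs are the edges of $H$.

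For each maximal independent set $X$, consider the state consisting of $X$ and all $e$ that meet $X$. We claim that the states of distinct $X$ and $X'$ are adjacent. Let $D$ be their symmetric difference.

- Any two vertices $u,v\in X\setminus X'$ are linked to the switch $\{u,v\}$, which is in $D$. The same holds for $X'\setminus X$.
- By maximality, $X\setminus X'$ contains a vertex, and this vertex has a neighbor in $X'\setminus X$.
- Every $e\in D$ is linked to a vertex of $X\triangle X'$.

So $D$ is connected. Lemma 5 gives $r+1\ge\nu(H)$, and (F3) gives the size. For the last statement, let $H$ consist of $k$ disjoint edges. □

Theorems 3 and 6 match up to a polynomial factor for every $H$. Lemma 5 also applies to instances on which optimization is easy.

**Corollary 7.** *For $n=4t^2$, there is an instance with $n$ persons whose stable matchings have a convex hull with $O(n)$ facets, but whose cost-preserving simulations all have size $\Omega(2^{\sqrt n/4})$.*

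*Proof.* Take a switch for each edge of $K_{t,t}$, and let edges with a common end exclude each other. The states are the matchings of $K_{t,t}$. So the convex hull is affinely equivalent to the bipartite matching polytope, which is given by $t^2+2t$ inequalities.

Two perfect matchings that differ in a single cycle are adjacent. Kane, Lovett and Rao [18] proved that a family of perfect matchings of $K_{t,t}$ with no such pair has $O(t!/2^{t/2})$ members. Hence $\Omega(2^{t/2})$ colors are needed in Lemma 5. □

### 4.3 A Parity Instance

The next instance gives an exponent linear in $n$, and we use it again in Sec. 5. It is based on random sparse parity checks, as in Gallager's codes [10].

A *check* is a set of positions of a word in $\{0,1\}^\ell$. The word *violates* it if it has an odd number of ones there. We use the standard estimate that a Hamming ball of radius $\ell/50$ contains at most $e^{\ell/10}$ words, the binary entropy of $1/50$ being less than $0.1$ nats.

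**Lemma 8.** *For every large even $\ell$, there are $\ell/2$ checks of at most 120 positions each, with $O(\ell)$ intersecting pairs, such that every word of weight in $[\ell/100,\ell/50]$ violates more than $\ell/20$ of them.*

*Proof.* For each check, draw 120 positions independently and uniformly, and keep those drawn an odd number of times. A word with weight in the given range violates a check with probability at least $(1-0.98^{120})/2>0.45$. By Hoeffding's inequality, it violates at most a tenth of the checks with probability at most $e^{-0.35^2\ell}<e^{-0.12\ell}$. Summed over at most $e^{\ell/10}$ words, this tends to zero.

The expected number of intersecting pairs is at most $\binom{\ell/2}{2}120^2/\ell=O(\ell)$. With probability at least $1/2$, the number is at most twice its expectation. □

Fix such checks. The *parity instance* $I_\ell$ has a *bit* switch for each position. For each check and each even assignment to its positions, it has 80 *certificate* switches. A certificate requires the bits that its assignment sets to 1 and excludes those that it sets to 0. The bits of a state form its *word*. There are $n=\Theta(\ell)$ persons.

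By Lemma 4, two comparable rotations belong either to a bit and a certificate linked to it, or to two certificates whose checks share a position. So every run of *HalfCut* produces $O(n)$ prohibited pairs.

Call a word *good* if it violates at most $\ell/40$ checks, and a *solution* if it violates none. There are at least $2^{\ell/2}$ solutions. A word that violates $j$ checks belongs to exactly $2^{80(\ell/2-j)}$ states, since each satisfied check leaves 80 certificates free. We obtain three properties.

**(P1)** The distance between two good words is less than $\ell/100$ or more than $\ell/50$, since their sum violates at most $\ell/20$ checks.

**(P2)** The fraction of states whose word is not good is at most $2^\ell\cdot2^{-2\ell}=2^{-\ell}$.

**(P3)** The fraction of states whose word lies in a given ball of radius $\ell/100$ is at most $e^{\ell/10}2^{-\ell/2}\le2^{-\ell/3}$.

**Theorem 9.** *Every cost-preserving simulation of $I_\ell$ has size $2^{\Omega(n)}$.*

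*Proof.* At most $40\ell$ certificates are on in any state. Let $L$ be the family of closed subsets decoded to states that attain this number. Their words are exactly the solutions. Summing (1) over the certificates shows that $L$ is closed under union and intersection.

For a solution $z$, choose an inclusion-minimal $S\in L$ whose word is at distance less than $\ell/100$ from $z$. Let $S_1,\dots,S_t$ be the maximal members of $L$ properly contained in $S$. By minimality and (P1), the word of $S_i$ is at distance more than $\ell/50$ from $z$. So it differs from the word of $S$ in more than $\ell/100$ bits.

For $i\ne j$ we have $S_i\cup S_j=S$. If some bit differed from its value in $S$ in both $S_i$ and $S_j$, then (1) would give it the value $-1$ or $2$ in $S_i\cap S_j$. The $t$ sets of differing bits are therefore disjoint, and $t<100$.

Choose a rotation from each $S\setminus S_i$. The least member of $L$ containing them lies in $S$ but in no $S_i$, so it is $S$. If the simulation has $r$ rotations, there are thus at most $(r+1)^{100}$ possible sets $S$. Each serves at most $e^{\ell/10}$ solutions $z$. Hence $(r+1)^{100}\ge2^{\ell/3}$. □

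## 5 Preserving Counts

Identity (1) fails for 2-local decoders, and Theorem 1 simulates even $I_\ell$ in quadratic size. We now show that no small local simulation of $I_\ell$ is balanced. The idea is that, once a few rotations are fixed, one random stable marriage can be changed into another in small steps through uniformly random stable marriages. By (P1)–(P3), this is impossible for the states of $I_\ell$.

### 5.1 Swapping and Splitting

Fix a marriage instance with $r$ rotations and a list $a_1,\dots,a_m$ of agents, with repetitions allowed. A *cell* is a nonempty family consisting of all closed subsets that contain certain rotations and avoid certain others.

For closed subsets $S$ and $T$, the *components* of $S\triangle T$ are its connected components under comparability. An index $i$ *lies in* a component if the chain $C_{a_i}$ meets it. Each index lies in at most one component. Put
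$$y_i(S)=|S\cap C_{a_i}|,\qquad s_i(S,T)=\operatorname{sgn}\bigl(y_i(S)-y_i(T)\bigr).$$

The following is an instance of the disagreement and cluster-swapping arguments of statistical physics [1, 23].

**Lemma 10.** *Let $F$ be a cell.*

*(i) If $S,T\in F$ and $U$ is a union of components of $S\triangle T$, then $S\triangle U$ and $T\triangle U$ are in $F$.*

*(ii) If $S,T$ are independent and uniform in $F$, then the probability that $i$ and $j$ lie in a common component equals $\mathrm E[s_i(S,T)s_j(S,T)]$.*

*Proof.* (i) Two comparable rotations are never in different components. So on any two such rotations, $S\triangle U$ agrees with $S$ or with $T$, and it is therefore closed. The rotations prescribed by the cell are not in $U$. The same holds for $T\triangle U$.

(ii) If $R\prec R'$ are both in $S\triangle T$, then whichever of $S,T$ contains $R'$ also contains $R$. So each component is contained in $S\setminus T$ or in $T\setminus S$. The product of signs is thus 1 if $i$ and $j$ lie in a common component, and it is 0 if one of them lies in none. On the remaining pairs $(S,T)$, swapping the component of $i$ as in (i) is an involution that negates the product. □

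Let $\tau(F)$ be the average of this probability over all $m^2$ pairs $(i,j)$. We make $\tau$ small by the entropy argument known as correlation rounding [21]. It is important that we condition on one rotation at a time. Conditioning on an agent's partner would lose another factor of $\log r$.

**Lemma 11.** *For every $\eta>0$, there is a binary decision tree, asking whether rotations belong to $S$, whose leaves are cells with $\tau\le\eta$. Its expected depth on a uniformly random closed subset is at most $8\eta^{-2}\ln(r+1)$.*

*Proof.* Let $S$ be uniform in a cell $F$. For a rotation $R$, define
$$\Delta(R,j)=\sum_v\bigl|\Pr[R\in S,\ y_j(S)=v]-\Pr[R\in S]\Pr[y_j(S)=v]\bigr|,$$
and let $\gamma=\max_R\frac1m\sum_j\Delta(R,j)$. We first prove that $\tau(F)\le4\gamma$.

Fix $i$ and $T,T'\in F$. We have
$$s_i(S,T)=\mathbf 1[y_i(S)\ge y_i(T)]+\mathbf 1[y_i(S)>y_i(T)]-1.$$
Each of these indicators is constant or has the form $\mathbf 1[R\in S]$. Also, $s_j(S,T')$ is a function of $y_j(S)$ with values in $[-1,1]$. Therefore
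$$\frac1m\sum_j\bigl|\operatorname{Cov}_S\bigl(s_i(S,T),s_j(S,T')\bigr)\bigr|\le2\gamma.\tag{2}$$

Now let $S,T,S',T'\in F$ and $i,j$ all be independent and uniform. Applying (2) twice gives
$$\begin{aligned}
\tau(F)&=\mathrm E[s_i(S,T)s_j(S,T)]\\
&\le\mathrm E[s_i(S,T)s_j(S',T)]+2\gamma\\
&=\mathrm E[s_i(T,S)s_j(T,S')]+2\gamma\\
&\le\mathrm E[s_i(T,S)s_j(T',S')]+4\gamma=4\gamma.
\end{aligned}$$
The last expectation vanishes because, given $i$ and $j$, its two factors are independent with mean zero.

Suppose that $\tau(F)>\eta$, and split $F$ according to a rotation $R$ attaining $\gamma>\eta/4$. Both parts are nonempty. The number $\Delta(R,j)$ is the total variation distance between the joint distribution of $\mathbf 1[R\in S]$ and $y_j(S)$ and the product of their distributions. By Pinsker's inequality, their mutual information is at least $2\Delta(R,j)^2$ nats. By convexity, its average over $j$ is at least $2\gamma^2>\eta^2/8$.

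Let $\Phi(F)$ be the average over $j$ of the entropy of $y_j(S)$. We have shown that the split lowers $\Phi$ by at least $\eta^2/8$ in expectation. Start with the family of all closed subsets, and split until every cell has $\tau\le\eta$. Since $0\le\Phi\le\ln(r+1)$, the bound on the expected depth follows. □

### 5.2 The Lower Bound

**Theorem 12.** *There is a constant $c>0$ such that, for every large even $\ell$, the instance $I_\ell$, which has $n=\Theta(\ell)$ persons and $O(n)$ prohibited pairs, has the following property. For every $d\ge1$, every $d$-local and $2^{cn}$-balanced simulation of $I_\ell$ has size at least $2^{cn/d^4}$.*

*Proof.* We may assume $d\le\ell$, since otherwise the claimed bound is at most 2. Take $c$ small enough that $cn\le\ell/6$, and let $r$ be the number of rotations of the simulation. Write $x(S)$ for the word decoded from $S$. The *mass* of a family of closed subsets is its fraction of all closed subsets. By balance, (P2) and (P3),

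- the sets whose word is not good have mass at most $2^{-5\ell/6}$;
- the sets whose word lies in a given ball of radius $\ell/100$ have mass at most $2^{-\ell/6}$.

*Choosing a cell.* For each bit $v$, list the $d$ agents that person $v_1$ looks at. Their partners determine the bit. Apply Lemma 11 to this list of $m=d\ell$ agents, with $\eta=1/(2(200d)^2)$. The expected depth is at most
$$D=32(200d)^4\ln(r+1).$$

By Markov's inequality, the leaves of depth more than $4D$ have mass at most $1/4$. The leaves in which more than a $1/(804d)$ fraction of the sets have a word that is not good have mass at most $804d\cdot2^{-5\ell/6}\le1/4$. There are at most $2^{4D}$ other leaves, so one of them, $F$, has mass at least $2^{-4D-1}$.

*Walking in the cell.* Let $S,T$ be independent and uniform in $F$. Call a component of $S\triangle T$ *large* if more than $\ell/200=m/(200d)$ indices lie in it. When there is a large component, two random indices both lie in it with probability more than $(200d)^{-2}$. Since $\tau(F)\le\eta$, a large component exists with probability at most $1/2$.

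Order the components by a rule that depends only on the set $S\triangle T$. Let $U_0=\emptyset$. For $1\le g\le200d$, let $U_g$ be the union of the longest initial sequence of components in which at most $g\ell/200$ indices lie. Put $S_g=S\triangle U_g$, so that $S_0=S$ and $S_{200d}=T$.

By Lemma 10(i), the map $(S,T)\mapsto(S\triangle U_g,T\triangle U_g)$ sends $F\times F$ to itself. It preserves $S\triangle T$ and hence $U_g$, so it is an involution. Thus every $S_g$ is uniform in $F$. The probability that some $x(S_g)$ is not good is therefore at most $(200d+1)/(804d)\le1/4$.

So, with probability at least $1/4$, no component is large and all the words $x(S_g)$ are good. In this case at most $\ell/100$ indices lie in the components of $U_g\setminus U_{g-1}$, and consecutive words differ in at most $\ell/100$ bits. If $x(S_{g-1})$ is at distance less than $\ell/100$ from $x(S)$, then $x(S_g)$ is at distance less than $\ell/50$, and hence less than $\ell/100$ by (P1). By induction, $x(T)$ is at distance less than $\ell/100$ from $x(S)$.

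*Conclusion.* By averaging over $S$, some ball of radius $\ell/100$ contains the words of at least a quarter of $F$. Therefore
$$2^{-4D-3}\le2^{-\ell/6}.$$
This gives $\ln(r+1)=\Omega(\ell/d^4)$, and (F3) completes the proof. □

For fixed $d$, this bound is $2^{\Omega(k)}$, where $k$ is the number of prohibited pairs in any run of *HalfCut*. It matches Theorem 3 up to the constant in the exponent. It also shows that a one-to-one simulation of $I_\ell$ of polynomial size needs $d=\Omega((n/\log n)^{1/4})$.

## 6 Final Remarks

Our results support the number of prohibited pairs as a worst-case measure, and they show what it measures. A marriage instance can produce all the stable roommate matchings cheaply. The exponential price arises when it must reproduce their costs, or produce them locally with about equal frequencies.

Theorem 12 leaves room for improvement. We have not determined the base of the exponential for balanced decoders with $d\ge2$, and we do not know whether $d^4$ can be replaced by $d$. The proof also assumes that the $d$ agents are fixed in advance, rather than chosen adaptively. Finally, the example at the start of Sec. 4.2 shows that an individual instance can be much cheaper than its prohibited pairs suggest. It would be interesting to characterize the instances that have a cost-preserving simulation of polynomial size. By Corollary 7, having a small linear program is not enough.

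## References

[1] J. van den Berg and J. E. Steif, Percolation and the hard-core lattice gas model, *Stochastic Process. Appl.* 49, 1994.

[2] V. A. Bondarenko, Nonpolynomial lower bounds for the complexity of the traveling salesman problem in a class of algorithms, *Automation and Remote Control* 44, 1983.

[3] P. Chebolu, L. A. Goldberg and R. Martin, The complexity of approximately counting stable roommate assignments, *J. Comput. Syst. Sci.* 78, 2012.

[4] C. T. Cheng and A. Lin, Stable roommates matchings, mirror posets, median graphs, and the local/global median phenomenon in stable matchings, *SIAM J. Discrete Math.* 25, 2011.

[5] C. T. Cheng and W. Rosenbaum, Bridging the gap between stable marriage and stable roommates: a parameterized algorithm for optimal stable matchings, arXiv:2603.26943, 2026.

[6] V. Chvátal, On certain polytopes associated with graphs, *J. Combin. Theory Ser. B* 18, 1975.

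[7] B. C. Dean and S. Munshi, Faster algorithms for stable allocation problems, *Algorithmica* 58, 2010.

[8] T. Feder, A new fixed point approach for stable networks and stable marriages, *J. Comput. Syst. Sci.* 45, 1992.

[9] D. Gale and L. S. Shapley, College admissions and the stability of marriage, *Amer. Math. Monthly* 69, 1962.

[10] R. G. Gallager, *Low-Density Parity-Check Codes*, MIT Press, 1963.

[11] M. Göös, R. Jain and T. Watson, Extension complexity of independent set polytopes, *SIAM J. Comput.* 47, 2018.

[12] D. Gusfield and R. W. Irving, *The Stable Marriage Problem: Structure and Algorithms*, MIT Press, 1989.

[13] D. S. Hochbaum, N. Megiddo, J. Naor and A. Tamir, Tight bounds and 2-approximation algorithms for integer programs with two variables per inequality, *Math. Programming* 62, 1993.

[14] R. W. Irving, An efficient algorithm for the "stable roommates" problem, *J. Algorithms* 6, 1985.

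[15] R. W. Irving and P. Leather, The complexity of counting stable marriages, *SIAM J. Comput.* 15, 1986.

[16] K. Iwama and S. Miyazaki, Marriage and roommate, arXiv:2305.12841, 2023.

[17] V. Kaibel and S. Weltge, A short proof that the extension complexity of the correlation polytope grows exponentially, *Discrete Comput. Geom.* 53, 2015.

[18] D. Kane, S. Lovett and S. Rao, The independence number of the Birkhoff polytope graph, and applications to maximally recoverable codes, *Proc. FOCS*, 2017.

[19] A. R. Karlin, S. Oveis Gharan and R. Weber, A simply exponential upper bound on the maximum number of stable matchings, *Proc. STOC*, 2018.

[20] S. Lovett and E. Viola, Bounded-depth circuits cannot sample good codes, *Comput. Complexity* 21, 2012.

[21] P. Raghavendra and N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, *Proc. SODA*, 2012.

[22] U. G. Rothblum, Characterization of stable matchings as extreme points of a polytope, *Math. Programming* 54, 1992.

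[23] S. Sheffield, *Random Surfaces*, Astérisque 304, 2005.
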